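# Square-root acceleration of nonsmooth Gauss–Seidel and multilevel sweeps, with a matching lower bound for fixed-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system, conjugate gradients turn a Gauss–Seidel or multigrid sweep with energy contraction $1-1/K$ into a method that needs $O(\sqrt K)$ iterations per digit. We show that for Gauss–Seidel-type sweeps this square root survives, with the same $K$, when every block carries an arbitrary convex nonsmooth term. The method, FastSweep, applies the proximal operators in a forward pass and sends the momentum through a linear backward pass. When the blocks are coupled through a positive definite matrix $A$ with scalar entries, we find the best sweep. Its $\sqrt K$ equals the basis constant $\chi(A)$, the largest energy norm of a truncation to the first few coordinates. For every such $A$, the resulting rate is optimal up to a constant factor among deterministic methods that call the proximal operators in a fixed order, provided the block dimension is large. Under a splitting hypothesis, the acceleration extends to multilevel cycles. For the grid Laplacian, FastSweep needs $O(h^{-1/2})$ iterations per digit. For fractional Laplacians of order below one, the count is independent of $h$.

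## 1 Introduction

We consider problems of the form

$$
\min_{x=(x_1,\dots,x_n)} F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i),\quad x_i\in\mathbb R^{m_i}. \tag{1.1}
$$

**(Assumption)** Each $g_i$ is proper, closed and convex, and may take the value $+\infty$. The function $f$ is differentiable. There are a symmetric matrix $A\succeq0$ and a number $\mu\in[0,1]$ such that

$$
\frac\mu2\|x-y\|_A^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac12\|x-y\|_A^2\quad\text{for all }x,y. \tag{1.2}
$$

Here $\|v\|_A^2=\langle Av,v\rangle$. When $\mu>0$ we require $A\succ0$, and we write $x^*$ for the minimizer and $F^*=F(x^*)$.

**In the linear case, two speedups multiply.** A good sweep replaces the condition number of $A$ by a smaller number $K$. Conjugate gradients then replace $K$ by $\sqrt K$.

**In the nonsmooth case, it is unclear how to combine them.** Ang, De Sterck and Vavasis [1] combine multigrid with proximal gradient steps (MGProx) and with Nesterov's extrapolation (FastMGProx). Their bounds contain only the constants of the plain proximal gradient method. They leave the gain from the hierarchy open, and they point to a possibly bad interaction between extrapolation and multigrid. One difficulty is that the linearization of a nonsmooth sweep depends on the active set. Acceleration, however, needs a single metric for all iterations.

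**This work.** We show that such a metric exists. It is the symmetrized preconditioner of the *linear* problem, whatever $g$ is. We then determine how much can be gained from it.

### 1.1 Sweeps and notation

A *sweep matrix* is a block lower triangular matrix $M$, with symmetric diagonal blocks, such that

$$
Q:=M+M^\top-A\succ0 .
$$

In particular $M_{ii}\succ0$. The *sweep* $w=\mathcal S(y)$ computes, for $i=1,\dots,n$ in turn,

$$
w_i=\operatorname*{argmin}_{\xi}\Big\{\Big\langle\nabla_if(y)+\sum_{j<i}M_{ij}(w_j-y_j),\,\xi\Big\rangle+\frac12\|\xi-y_i\|_{M_{ii}}^2+g_i(\xi)\Big\}. \tag{1.3}
$$

It uses one gradient of $f$ and one proximal step for each $g_i$. A diagonal $M$ gives a proximal gradient step. If $f$ is quadratic with Hessian $A$, then the lower triangle of $A$ gives nonlinear Gauss–Seidel, and rescaling its diagonal gives projected SOR [10].

Put $B:=MQ^{-1}M^\top$. For $A\succ0$, let $K(M)$ be the least $K$ with $B\preceq KA$. Expanding the square gives

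$$
\|e-M^{-1}Ae\|_A^2=\|e\|_A^2-\|Ae\|_{B^{-1}}^2,\qquad\text{so}\qquad \|I-M^{-1}A\|_A^2=1-\frac1{K(M)} . \tag{1.4}
$$

Thus $1-1/K(M)$ is the exact worst-case energy contraction of the linear sweep.

We speak of *scalar coupling* if all $m_i$ equal some $m$ and $A$ is a positive definite $n\times n$ matrix acting by $(Ax)_i=\sum_jA_{ij}x_j$. This covers every coordinatewise separable problem ($m=1$) with $A\succ0$. Let $\Pi_j$ keep the first $j$ coordinates and set the others to zero. Define

$$
\chi(A):=\max_j\|\Pi_j\|_A,\qquad \kappa^*(A):=\min\{\kappa: D\preceq A\preceq\kappa D\text{ for some diagonal }D\succ0\}.
$$

The first number is the basis constant of the coordinate basis in the energy norm. The second is the condition number after the best diagonal scaling. Since $\|\Pi_j\|_D\le1$, we always have $\chi\le\sqrt{\kappa^*}$.

### 1.2 Contributions

1. For every sweep matrix and every separable $g$, FastSweep converges with factor $1-\sqrt{\mu/K(M)}$ when $\mu>0$. When $\mu=0$ it converges at the rate $O(1/k^2)$. Arbitrary descent steps may be interlaced (Theorem 2.2).
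2. For scalar coupling, $\min_MK(M)=\chi(A)^2$ (Theorem 3.1).
3. We prove matching lower bounds for each individual scalar coupling $A$, for deterministic algorithms and large $m$. Sweeps in a fixed order are governed by $\chi(A)$, and simultaneous proximal steps by $\sqrt{\kappa^*(A)}$. This holds even if all computations with $f$ are free (Theorem 3.2 and Corollary 3.3).
4. Under a splitting hypothesis on $g$, multilevel cycles are accelerated to the square root of their Xu–Zikatanov constant, taken over admissible decompositions (Theorem 4.1).
5. On grids, the gap between $\chi$ and $\sqrt{\kappa^*}$ is a power of the mesh size $h$, and inexpensive explicit sweeps realize such a gap (Theorem 5.1). The iteration counts per digit are as follows.

| Operator | Best diagonal scaling, accelerated | FastSweep |
|---|---|---|
| Laplacian | $\Omega(h^{-1})$ | $O(h^{-1/2})$ |
| Half Laplacian | $\Omega(h^{-1/2})$ | $O(\log(1/h))$ |
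| Order $2s$, $0<s<1/2$ | $\Omega(h^{-s})$ | $O(1)$ |

### 1.3 Literature review

**Linear problems.** The $O(h^{-1/2})$ count for accelerated symmetric SOR is classical [3]. Xu and Zikatanov [24] identified $K$ for subspace correction. Griebel [13] interpreted multigrid as Gauss–Seidel on a redundant system.

**Nonsmooth sweeps without acceleration.** Tai [21] proved rates for multilevel constraint decomposition. A sharp estimate for successive subspace correction on composite quadratic problems is given in [25]. Nonsymmetric proximal steps occur in [7, 15], and a linear back substitution is used to make multi-block ADMM converge in [14].

**Accelerated methods.** FISTA [4] is commonly preconditioned diagonally, so that its proximal step stays separable [12]. Li, Sun and Toh [16] showed that a symmetric Gauss–Seidel sweep is a proximal step when only one block is nonsmooth. Chambolle and Pock [8] accelerated alternating minimization with two nonsmooth blocks. These two papers are the closest predecessors of Theorem 2.2. The cyclic method of [17] allows many nonsmooth blocks, but its bounds involve Euclidean constants and not $K(M)$. Park [19, 20] interpreted additive Schwarz methods as gradient methods and added momentum with adaptive restart.

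**How our approach differs.** We allow any number of nonsmooth blocks, keep the constant of the linear theory, and optimize over all sweeps. Several tools are borrowed. The potential argument is Nesterov's [18]. Theorem 3.1 rests on a form of Arveson's distance formula [2], which we prove by band completion [11]. The lower bounds adapt the alternating chain of [18, 22] to a prescribed matrix.

For scalar Laplacian obstacle problems, a nearly linear time algorithm is known [9]. It uses the graph structure and an explicit description of $g$, and so lies outside our oracle model.

### 1.4 Organization

Section 2 develops FastSweep, and Section 3 gives the best sweep and the lower bounds. Section 4 treats multilevel cycles, and Section 5 treats grid problems. The proof of Theorem 3.2 is in the appendix.

## 2 An accelerated proximal sweep

### 2.1 A sweep is a gradient step in a fixed metric

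**Lemma 2.1 (Sweep inequality).** *Let $w=\mathcal S(y)$ and $G=M(y-w)$. Then for all $u$,*

$$
F(u)\ge F(w)+\langle G,u-y\rangle+\frac12\|G\|_{B^{-1}}^2+\frac\mu2\|u-y\|_A^2 . \tag{2.1}
$$

*Proof.* The optimality conditions of (1.3) say that $G-\nabla f(y)\in\partial g(w)$. Put $\delta=y-w$. By (1.2),

$$
\begin{aligned}
F(u)&\ge f(y)+\langle\nabla f(y),u-y\rangle+\tfrac\mu2\|u-y\|_A^2+g(w)+\langle G-\nabla f(y),u-w\rangle,\\
F(w)&\le f(y)+\langle\nabla f(y),w-y\rangle+\tfrac12\|\delta\|_A^2+g(w).
\end{aligned}
$$

Subtracting gives

$$
F(u)-F(w)\ge\langle G,u-y\rangle+\langle M\delta,\delta\rangle-\tfrac12\|\delta\|_A^2+\tfrac\mu2\|u-y\|_A^2 .
$$

The two middle terms add up to $\frac12\|\delta\|_Q^2$. Since $B^{-1}=M^{-\top}QM^{-1}$, this equals $\frac12\|G\|_{B^{-1}}^2$. ∎

A proximal step in the metric $B$ would couple all the $g_i$. The sweep does not compute that step, but it satisfies the same inequality. The point $y$ need not be feasible.

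### 2.2 The FastSweep algorithm

We use one of two parameter rules.

- **Rule (L)**, for $\mu>0$ and any $K\ge K(M)$. Put $\alpha_k=\alpha=\sqrt{\mu/K}$, $\;y^k=\dfrac{x^k+\alpha z^k}{1+\alpha}$ and $\bar z^k=(1-\alpha)z^k+\alpha y^k$.
- **Rule (S)**, for any $\mu\ge0$. Put $\alpha_0=1$, and let $\alpha_k\in(0,1)$ solve $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2$. Put $y^k=(1-\alpha_k)x^k+\alpha_kz^k$ and $\bar z^k=z^k$.

Under both rules,

$$
y^k=(1-\alpha_k)x^k+\alpha_k\bar z^k. \tag{2.2}
$$

**Algorithm 1 (FastSweep).** Choose $x^0=z^0\in\operatorname{dom}F$. For $k=0,1,\dots$:

| | Step | Role |
|---|---|---|
| (i) | form $\alpha_k,y^k,\bar z^k$ by rule (L) or (S) | extrapolation |
| (ii) | $w^k=\mathcal S(y^k)$ | nonsmooth forward pass |
| (iii) | solve $M^\top p^k=Q(y^k-w^k)$ | linear backward pass |
| (iv) | $z^{k+1}=\bar z^k-p^k/\alpha_k$ | momentum update |
| (v) | choose any $x^{k+1}$ with $F(x^{k+1})\le F(w^k)$ | optional descent |

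Step (iii) is a back substitution that does not involve $g$. In step (v) one may take $x^{k+1}=w^k$, or apply any descent map, such as an MGProx cycle. This extra step does not enter the update (iv).

### 2.3 Convergence rates

**Theorem 2.2.** *Let $M$ be any sweep matrix.*

*(a) If $\mu>0$, then rule (L) gives*

$$
F(x^k)-F^*\le2\Big(1-\sqrt{\mu/K}\Big)^k\big(F(x^0)-F^*\big).
$$

*(b) Rule (S) gives, for all $k\ge1$ and all $u\in\operatorname{dom}F$,*

$$
F(x^k)-F(u)\le\frac{2\|x^0-u\|_B^2}{(k+1)^2}.
$$

*Proof.* We drop the index $k$ and mark the next iterate by $+$. Let $G=M(y-w)$, so that $p=B^{-1}G$.

Add (2.1) at $x$ with weight $1-\alpha$ to (2.1) at $u$ with weight $\alpha$. By (2.2), $(1-\alpha)x+\alpha u-y=\alpha(u-\bar z)$. Together with step (v), this gives

$$
(1-\alpha)F(x)+\alpha F(u)\ge F(x^+)+\alpha\langle G,u-\bar z\rangle+\tfrac12\|G\|_{B^{-1}}^2+\tfrac{\alpha\mu}2\|u-y\|_A^2 .
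$$

By step (iv),

$$
\tfrac{\alpha^2}2\|z^+-u\|_B^2=\tfrac{\alpha^2}2\|\bar z-u\|_B^2+\alpha\langle G,u-\bar z\rangle+\tfrac12\|G\|_{B^{-1}}^2 .
$$

Therefore

$$
F(x^+)-F(u)+\tfrac{\alpha^2}2\|z^+-u\|_B^2\le(1-\alpha)\big(F(x)-F(u)\big)+\tfrac{\alpha^2}2\|\bar z-u\|_B^2-\tfrac{\alpha\mu}2\|y-u\|_A^2 . \tag{2.3}
$$

(a) Take $u=x^*$. We have $\alpha^2B\preceq\mu A$, and by convexity

$$
\|\bar z-u\|_B^2\le(1-\alpha)\|z-u\|_B^2+\alpha\|y-u\|_B^2 .
$$

So (2.3) shows that $\Phi_k=F(x^k)-F^*+\frac{\alpha^2}2\|z^k-x^*\|_B^2$ satisfies $\Phi_{k+1}\le(1-\alpha)\Phi_k$. Strong convexity gives $\frac\mu2\|x^0-x^*\|_A^2\le F(x^0)-F^*$. Hence $\Phi_0\le2(F(x^0)-F^*)$.

(b) Discard the last term of (2.3), divide by $\alpha_k^2$, and sum over the iterations. Since $\alpha_0=1$ and $(1-\alpha_k)/\alpha_k^2=1/\alpha_{k-1}^2$, we obtain

$$
F(x^k)-F(u)\le\tfrac12\alpha_{k-1}^2\|x^0-u\|_B^2 .
$$

The recursion gives $1/\alpha_k\ge1/\alpha_{k-1}+1/2$, so $\alpha_{k-1}\le2/(k+1)$. ∎

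By (1.4), every energy-norm estimate for a linear triangular iteration now yields an accelerated estimate for all problems (1.1). No nondegeneracy, identification of the active set, or sign condition on $A$ is needed.

## 3 The best sweep and matching lower bounds

In this section the coupling is scalar and $n\ge2$. Sweep matrices are $n\times n$ matrices acting blockwise. Each step of (1.3) is then an ordinary proximal step with stepsize $1/M_{ii}$.

### 3.1 The best sweep matrix

For $1\le j<n$, let $\gamma_j$ be the maximum of $-\langle Aa,c\rangle$ over all $a,c\in\mathbb R^n$ such that

- $\|a\|_A=\|c\|_A=1$,
- $a$ is supported in $\{1,\dots,j\}$, and $c$ is supported in $\{j+1,\dots,n\}$.

This is the cosine of the angle between the range and the kernel of $\Pi_j$. Hence $\|\Pi_j\|_A^2=1/(1-\gamma_j^2)$, and

$$
\chi^2=\frac1{1-\gamma^2},\qquad\gamma:=\max_j\gamma_j<1 .
$$

Fix $j,a,c$ attaining $\gamma$. The Lagrange conditions are

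$$
(Ac+\gamma Aa)_i=0\quad(i\le j),\qquad(Aa+\gamma Ac)_i=0\quad(i>j). \tag{3.1}
$$

**Theorem 3.1.** *The minimum of $K(M)$ over all sweep matrices is $\chi(A)^2$. Given $\bar\chi>\chi(A)$, a sweep matrix with $K(M)\le\bar\chi^2$ can be computed from $A$ in $O(n^3)$ arithmetic operations.*

*Proof.* There are four steps.

**1. Lower bound.** Let $e=c+\gamma a$, so that $\|e\|_A^2=1-\gamma^2$. By (3.1), the first $j$ entries of $Ae$ vanish. Since $M$ is lower triangular, the same holds for $M^{-1}Ae$. Thus $\Pi_j(e-M^{-1}Ae)=\gamma a$, and so

$$
\|e-M^{-1}Ae\|_A^2\ge\gamma^2(1-\gamma^2)=\gamma^2\|e\|_A^2 .
$$

By (1.4), $K(M)\ge\chi^2$.

**2. Completion.** We construct a matrix $E$ such that

$$
E_{il}=A_{il}\quad(i<l),\qquad|\langle E\eta,\xi\rangle|\le\gamma\|\eta\|_A\|\xi\|_A\quad\text{for all }\xi,\eta. \tag{3.2}
$$

We look for vectors $v_1,\dots,v_{2n}\in\mathbb R^{2n}$ with

$$
\langle v_i,v_l\rangle=\langle v_{n+i},v_{n+l}\rangle=\gamma A_{il}\quad(1\le i,l\le n),\qquad\langle v_{n+i},v_l\rangle=A_{il}\quad(1\le i<l\le n).
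$$

These conditions prescribe exactly the inner products whose indices differ by at most $n-1$.

Consider a window of $n$ consecutive indices $q+1,\dots,q+n$, where $0\le q\le n$. Partition $A$ after row and column $q$. The matrix prescribed on the window is

$$
\begin{pmatrix}\gamma A_{22}&A_{21}\\A_{12}&\gamma A_{11}\end{pmatrix}.
$$

For $0<q<n$ it is positive semidefinite because $\gamma\ge\gamma_q$. For $q=0$ and $q=n$ it equals $\gamma A$. So each window is the Gram matrix of some $n$ vectors.

Consecutive windows prescribe the same Gram matrix on their $n-1$ common indices. An orthogonal map therefore carries the vectors of the next window onto those already chosen, and this supplies one new vector. We obtain all $2n$ vectors in this way.

Put $E_{il}=\langle v_{n+i},v_l\rangle$ for all $i,l$. The Cauchy–Schwarz inequality, applied to $\sum_i\xi_iv_{n+i}$ and $\sum_l\eta_lv_l$, gives (3.2).

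**3. The sweep.** Put $M=\chi^2(A-E)$. By (3.2), $M$ is lower triangular and $E^\top A^{-1}E\preceq\gamma^2A$. Since $\gamma<1$, $M$ is invertible. Expanding gives

$$
Q-\chi^{-2}M^\top A^{-1}M=\chi^2\big(A-E^\top A^{-1}E\big)-A\succeq0 .
$$

Thus $Q\succ0$ and $B^{-1}=M^{-\top}QM^{-1}\succeq\chi^{-2}A^{-1}$. That is, $K(M)\le\chi^2$.

**4. Cost.** Repeat steps 2 and 3 with $\bar\chi$ and $\bar\gamma=(1-\bar\chi^{-2})^{1/2}$. All windows are now positive definite. Take each new vector to be a combination of its $n-1$ predecessors plus a new orthogonal direction.

The coefficients solve a linear system with the Gram matrix of those predecessors. From one window to the next, this matrix loses one row and column and gains one. Its Cholesky factor can therefore be updated in $O(n^2)$ operations. The new row of $E$ costs another $O(n^2)$ operations. ∎

The matrix $M$ depends only on $A$. For a dense quadratic $f$, an iteration with this $M$ costs a constant multiple of a gradient evaluation, plus the $n$ proximal steps.

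### 3.2 Lower bounds for every matrix

We consider deterministic algorithms that know $f$ completely and may perform any computation. They learn about $g_i$ only through calls $(t,v)\mapsto\operatorname{prox}_{tg_i}(v)$ with $t>0$. We compare two ways of arranging the calls.

- An *ordered sweep* makes one call to each $g_i$, in the order $1,\dots,n$ or in the reverse order. Each call may depend on all earlier answers.
- A *parallel round* makes one call to each $g_i$, with all $n$ arguments chosen before the round starts.

The output $\hat x$ may be any point.

**Theorem 3.2.** *Let $A$ be any positive definite $n\times n$ matrix, let $k\ge0$, and let $m\ge5n(k+1)$. For every deterministic algorithm there is a problem (1.1), with $f(x)=\frac12\|x\|_A^2-\langle b,x\rangle$ and with each $g_i$ the indicator of a subspace of $\mathbb R^m$, on which the following holds.*

*(a) If the algorithm uses $k$ ordered sweeps, then*

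$$
F(\hat x)-F^*\ge\frac12\Big(\frac{\chi-1}{\chi+1}\Big)^{2k+1}\big(F(0)-F^*\big).
$$

*(b) If it uses $k$ parallel rounds, then*

$$
F(\hat x)-F^*\ge\frac12\Big(\frac{\sqrt{\kappa^*}-1}{\sqrt{\kappa^*}+1}\Big)^{2k+2}\big(F(0)-F^*\big).
$$

*In both cases $F(0)>F^*$.*

The proof is in the appendix. Since $\frac{\chi-1}{\chi+1}\ge(1-1/\chi)^2$, part (a) matches the exponential rate of Theorems 2.2 and 3.1 within a factor of four.

Part (b) is matched by diagonal scaling. If $D$ attains $\kappa^*$, then $M=\kappa^*D$ has $Q\succeq M$, and so $K(M)\le\kappa^*$. In this model, therefore, no linear coarse correction improves the worst-case order of a proximal gradient smoother beyond what diagonal scaling and momentum give.

**Corollary 3.3.** *Fix $A$ and $\mu>0$ with $\chi/\sqrt\mu\ge4$, and let $0<\varepsilon\le1/8$. Consider all problems satisfying (1.2) with $F(0)<\infty$, over all block dimensions $m$. Let $k_\varepsilon$ be the least number of ordered sweeps with which a deterministic algorithm can guarantee $F(\hat x)-F^*\le\varepsilon(F(0)-F^*)$. Then*

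$$
\frac{\chi}{24\sqrt\mu}\log\frac1{2\varepsilon}\le k_\varepsilon\le\Big\lceil\frac\chi{\sqrt\mu}\log\frac2\varepsilon\Big\rceil .
$$

*Proof.* The upper bound follows from Theorems 2.2 and 3.1.

For the lower bound, let $v=a+c$ and

$$
A'=A-(1-\mu)\frac{Avv^\top A}{\|v\|_A^2}.
$$

Then $\mu A\preceq A'\preceq A$, so quadratics with Hessian $A'$ satisfy (1.2). We have $\|v\|_{A'}^2=2\mu(1-\gamma)$. The vector $a-c$ is $A$-orthogonal to $v$, so

$$
\|\Pi_jv\|_{A'}^2=\|a\|_{A'}^2\ge\tfrac14\|a-c\|_A^2=\tfrac12(1+\gamma).
$$

Hence $\chi':=\chi(A')\ge\chi/(2\sqrt\mu)\ge2$.

Now apply Theorem 3.2(a) to $A'$. It excludes $k=0$, because $\varepsilon<1/6$. Since $\log\frac{\chi'+1}{\chi'-1}\le4/\chi'$, it also gives $3k\ge2k+1\ge\frac{\chi'}4\log\frac1{2\varepsilon}$. ∎

**Remark 3.4.** Like the classical bound for first-order methods, these bounds require a large dimension. They make no claim for $m=1$, for random or changing orders, or for coarse problems built from an explicit description of $g$. We turn to such coarse problems next.

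## 4 A multi-level FastSweep

In this section $\mu>0$, and $g$ may be any proper closed convex function. Let $P_1,\dots,P_J$ be injective prolongation matrices, whose ranges may overlap or be nested. Write $Pv=\sum_jP_jv_j$.

Following [13], let $M$ be the block lower triangle of $P^\top AP$, including the diagonal. It is a sweep matrix for $P^\top AP$, with $Q=\operatorname{diag}(P_j^\top AP_j)$. If $T_j$ is the $A$-orthogonal projection onto the range of $P_j$, then

$$
\|v\|_B^2=\|M^\top v\|_{Q^{-1}}^2=\sum_{j=1}^J\Big\|T_j\sum_{i\ge j}P_iv_i\Big\|_A^2 . \tag{4.1}
$$

This is the expression in the Xu–Zikatanov identity [24].

Let $0<\theta\le1$. A *$(\theta,K)$-splitting* of $g$ assigns to each $u\in\operatorname{dom}g$ closed convex functions $g_j^u$ with $g_j^u(0)=0$, such that the following two conditions hold.

**(S1)** For all $v$, we have $g(u+Pv)\le g(u)+\sum_jg_j^u(v_j)$.

**(S2)** For each $w\in\operatorname{dom}g$ there is a $v$ with

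$$
Pv=\theta(w-u),\qquad\sum_jg_j^u(v_j)\le\theta\big(g(w)-g(u)\big),\qquad\|v\|_B^2\le K\|Pv\|_A^2 .
$$

For $g=0$, the best $K$ is the exact constant of the linear multiplicative method.

**Algorithm 2 (Multi-level FastSweep).** Given $u\in\operatorname{dom}F$, run $k=\lceil\sqrt{8\theta K/\mu}\,\rceil$ iterations of Algorithm 1 with rule (S), starting from $v^0=0$, on

$$
F^u(v)=f(u+Pv)+g(u)+\sum_jg_j^u(v_j).
$$

Replace $u$ by $u+Pv^k$ and repeat.

For nested spaces ordered from fine to coarse, steps (ii) and (iii) are the two legs of a V-cycle. Only the first leg is nonsmooth.

**Theorem 4.1.** *Given a $(\theta,K)$-splitting, each repetition of Algorithm 2 multiplies $F(u)-F^*$ by at most $1-\theta/2$. Relative error $\varepsilon$ is reached after*

$$
O\Big(\big(\sqrt{K/(\theta\mu)}+1/\theta\big)\log(2/\varepsilon)\Big)
$$

*cycles.*

*Proof.* The smooth part of $F^u$ satisfies (1.2) with the matrix $P^\top AP$ and the constant $0$ in place of $\mu$. Take $v$ from (S2) with $w=x^*$, and put $\mathcal E=F(u)-F^*$.

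Convexity of $f$ gives $F^u(v)\le F^*+(1-\theta)\mathcal E$. Strong convexity gives $\|v\|_B^2\le2K\theta^2\mathcal E/\mu$. By (S1) and Theorem 2.2(b),

$$
F(u+Pv^k)-F^*\le F^u(v^k)-F^*\le(1-\theta)\mathcal E+\frac{4K\theta^2\mathcal E}{\mu(k+1)^2}\le\Big(1-\frac\theta2\Big)\mathcal E.\qquad∎
$$

**Example 4.2 (Stable decompositions).** A standard hypothesis for nonsmooth Schwarz methods [19] is that any $u,w\in\operatorname{dom}g$ admit a decomposition $w-u=\sum_jP_jw_j$ with

$$
\sum_j\|P_jw_j\|_A^2\le C_0\|w-u\|_A^2,\qquad\sum_jg(u+P_jw_j)\le g(w)+(J-1)g(u).
$$

Put $g_j^u(v_j)=\big(g(u+JP_jv_j)-g(u)\big)/J$. Convexity gives (S1). The choice $v_j=w_j/J$ and (4.1) give (S2) with $\theta=1/J$ and $K=J^2C_0$. For a bounded number of subspaces, or of colors, the cycle count is thus proportional to $\sqrt{C_0}$. The usual unaccelerated bound is proportional to $C_0$.

**Corollary 4.3.** *Let $A$ be the stiffness matrix of the Dirichlet Laplacian for linear elements on $L$ uniform refinements of a fixed triangulation of a polygon. Let $g$ be the indicator of $\{u\ge\phi\}$. Then Algorithm 2, with the splitting below, needs $O((L+1)/\sqrt\mu)$ V-cycles per digit, uniformly in $\phi$. Each cycle costs one gradient and linear additional work.*

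The corresponding unaccelerated bound in [21] is quadratic in $L$. We use the decomposition introduced there.

*Proof.* Let $V_0\supset\dots\supset V_L$ be the finite element spaces, and regard $\phi$ as an element of $V_0$. The blocks are the nodal basis functions, ordered level by level.

*The splitting.* For $0\le p\in V_0$, put $I_0p=p$ and $I_{L+1}p=0$. For $1\le\ell\le L$, let the value of $I_\ell p\in V_\ell$ at a node be the minimum of $p$ on that node's patch of level-$\ell$ triangles.

If the level-$(\ell+1)$ hat function at $X$ is positive at a level-$\ell$ node $x$, then the patch of $x$ lies in the patch $\omega_X$ of $X$. Hence $p_\ell:=I_\ell p-I_{\ell+1}p\ge0$, and $\sum_\ell p_\ell=p$.

Take $p=u-\phi$, and let $g^u_{\ell,x}$ be the indicator of $[-p_\ell(x),\infty)$. Then (S1) holds. For feasible $w$, put $p'=w-\phi$ and $v_\ell=p'_\ell-p_\ell$. The first two conditions of (S2) hold with $\theta=1$.

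*The constant.* Put $e=w-u$. On any patch, $\min p'-\min p$ lies between $\min e$ and $\max e$. So for $\ell<L$, the value $|v_\ell(x)|$ is at most the oscillation of $e$ on one of the patches $\omega_X$ above.

The discrete Sobolev inequality [6] bounds the square of this oscillation by $C(\ell+1)|e|^2_{H^1(\omega_X)}$. On the coarsest level it gives $|v_L(x)|^2\le\|e\|_\infty^2\le C(L+1)\|e\|_A^2$. Summing over nodes and levels, we find that the coefficient vector satisfies

$$
\|v\|_2^2\le C(L+1)^2\|e\|_A^2 .
$$

The strengthened Cauchy–Schwarz inequality [23] bounds the spectral norm of the $(\ell,\ell')$ block of $P^\top AP$ by $C2^{-|\ell-\ell'|/2}$. The blocks with $\ell=\ell'$ are sparse with bounded entries. Thus $\|M\|_2\le C$. Also $Q\succeq cI$, so (S2) holds with $K=C(L+1)^2$.

*The work.* The two passes are the usual V-cycle recursions. Minima over triangles can be computed from fine to coarse. Both take linear work. ∎

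## 5 Obstacle problems on grids

### 5.1 Explicit sweeps

Let the grid be $\{1,\dots,N\}^d$ with $N\ge2$. Put $n=N^d$ and $h=1/(N+1)$, and extend grid functions by zero. For $0<s\le1$, define $A^{(s)}$ by

$$
\|v\|_{A^{(s)}}^2=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}|\delta(\xi)|^{2s}|\hat v(\xi)|^2\,d\xi,\qquad\delta_q(\xi)=1-e^{-\mathrm i\xi_q}\quad(q=1,\dots,d).
$$

The matrix $A^{(1)}$ is the $(2d+1)$-point Dirichlet Laplacian. Any energy spectrally equivalent to $A^{(s)}$ satisfies (1.2) after scaling. Constants below depend only on $d$ and $s$.

**Theorem 5.1.** *Let $A=A^{(s)}$.*

*(a) For $s=1$ and lexicographic order, there is a sweep matrix with*

$$
K(M)\le\frac12+\frac1{2\sin(\pi h/2)},
$$

*whose two passes cost $O(n)$ operations. For every ordering of the grid, $\chi(A)^2\ge c/h$.*

*(b) For $0<s\le1/2$ and lexicographic order, there is a sweep matrix whose two passes cost $O(n\log n)$ operations. It satisfies $K(M)\le C$ if $s<1/2$, and $K(M)\le C\log^2(1/h)$ if $s=1/2$.*

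*(c) For $0<s\le1$, we have $\kappa^*(A)\ge\cos^2(\pi h/2)/\sin^{2s}(\pi h/2)$.*

*The costs are per component, and exclude the gradient and the $n$ proximal steps.*

*Proof.* Let $Z_q$ be the unit shift in direction $q$, and let $\Delta_q=I-Z_q$ be the backward difference. The smallest eigenvalue of $A^{(1)}$ is $\lambda=4d\sin^2(\pi h/2)$.

(a) The upper bound is the classical estimate for symmetric SOR. Restrict the $\Delta_q$ to the grid and put $H=\sum_q\Delta_q$, so that $A=H+H^\top$. Since $\|Z_q\|\le1$, we have $\Delta_q\Delta_q^\top\preceq\Delta_q+\Delta_q^\top$. Hence $HH^\top\preceq dA$.

For $M=\eta I+H$ we get $Q=2\eta I$ and

$$
B=\frac{\eta^2I+\eta A+HH^\top}{2\eta}\preceq\Big(\frac\eta{2\lambda}+\frac12+\frac d{2\eta}\Big)A .
$$

The choice $\eta=\sqrt{d\lambda}$ gives the stated bound.

For the lower bound we may assume that $N$ is large. Take a cutoff $v$ that equals $1$ on the central cube of side about $N/2$ and has $\|v\|_A^2\le CN^{d-2}$. In any ordering, some initial segment contains half the nodes of that cube, rounded down. By the edge-isoperimetric inequality [5], at least $cN^{d-1}$ edges of the cube join this segment to its complement. Thus $\|\Pi_jv\|_A^2\ge cN^{d-1}$ for some $j$.

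(b) We use one-sided filters on all dyadic scales. Put $L=\lceil\log_2N\rceil$ and $t_\ell=2^{-\ell}$. Let $M$ be the restriction to the grid of the following convolution operator on $\mathbb Z^d$:

$$
6\sqrt d\,\Big(t_L^{2s}I+\sum_{q=1}^d\sum_{\ell=0}^Lt_\ell^{2s}\,\Delta_q(t_\ell I+\Delta_q)^{-1}\Big).
$$

The function $w=(tI+\Delta_q)^{-1}v$ obeys the recursion $(1+t)w_i=w_{i-e_q}+v_i$. So $M$ is lower triangular, and products and substitutions with $M$ or $M^\top$ cost $O(L)$ operations per node.

Let $\sigma(\xi)$ be the symbol of the operator in parentheses. Since $\operatorname{Re}\delta_q=|\delta_q|^2/2$, we have $|t+\delta_q|^2=t^2+(1+t)|\delta_q|^2$. For $0<t\le1$ this gives

$$
\operatorname{Re}\frac{\delta_q}{t+\delta_q}\ge\frac{|\delta_q|^2}{t^2+2|\delta_q|^2},\qquad\Big|\frac{\delta_q}{t+\delta_q}\Big|\le\min\Big\{1,\frac{|\delta|}t\Big\}.
$$

*Coercivity.* Let $\varrho=\max_q|\delta_q|\le2$. If $\varrho\le t_L$, then $\operatorname{Re}\sigma\ge\varrho^{2s}$. Otherwise, choose $\ell$ with $t_\ell\le\varrho\le2t_\ell$. Then $\operatorname{Re}\sigma\ge t_\ell^{2s}/3\ge\varrho^{2s}/6$. In both cases $6\sqrt d\,\operatorname{Re}\sigma\ge|\delta|^{2s}$. Hence $M+M^\top\succeq2A$, and so $Q\succeq A$.

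*Boundedness.* We have

$$
|\sigma|\le t_L^{2s}+d\sum_{\ell=0}^Lt_\ell^{2s}\min\{1,|\delta|/t_\ell\}.
$$

Each term of the sum is at most $|\delta|^{2s}$. If $s<1/2$, the terms also decay geometrically on both sides of $t_\ell\approx|\delta|$. So $|\sigma|\le t_L^{2s}+C\Lambda|\delta|^{2s}$, where $\Lambda=1$ for $s<1/2$ and $\Lambda=L+1$ for $s=1/2$.

Since $|\hat v|^2\le N^d\|v\|_2^2$, the frequencies with $\|\xi\|_\infty\le1/N$ carry at most half of $\|v\|_2^2$. At all other frequencies, $|\delta|\ge2t_L/\pi$. Therefore $t_L^{2s}\|v\|_2^2\le C\|v\|_A^2$.

It follows that $|\langle Mu,v\rangle|\le C\Lambda\|u\|_A\|v\|_A$. Hence $B\preceq MA^{-1}M^\top\preceq C\Lambda^2A$.

(c) Let $v$ be the unit ground state of $A^{(1)}$, and let $v'$ be $v$ multiplied by checkerboard signs. Diagonal norms do not distinguish $v$ from $v'$, so $\kappa^*\ge\|v'\|_A^2/\|v\|_A^2$.

Jensen's inequality gives $\|v\|_A^2\le\lambda^s$. The vector $v'$ is an eigenvector of $A^{(1)}$ with eigenvalue $4d-\lambda$, and $|\delta|^{2s}\ge(4d)^{s-1}|\delta|^2$. Hence $\|v'\|_A^2\ge(4d)^{s-1}(4d-\lambda)$. ∎

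### 5.2 The Elastic Obstacle Problem

The test problem of [1], with zero boundary values and one-sided difference quotients $\nabla_h$, is

$$
\min_u\;h^2\sum_i\sqrt{1+|(\nabla_hu)_i|^2}+h^2\nu\sum_i(\phi_i-u_i)_+ ,
$$

where $\nu>0$ is a penalty parameter. The Hessian of $p\mapsto\sqrt{1+|p|^2}$ lies between $0$ and $I$. So (1.2) holds with $A=A^{(1)}$ and $\mu=0$. For every obstacle and every $\nu$, Theorems 2.2(b) and 5.1(a) give

$$
F(u^k)-F(u^*)\le\Big(1+\frac1{\sin(\pi h/2)}\Big)\frac{\|u^0-u^*\|_A^2}{(k+1)^2},
$$

where $u^*$ is the minimizer and $\|\cdot\|_A$ is the discrete $H^1$ seminorm. The standard FISTA bound has order $h^{-2}\|u^0-u^*\|_{L^2}^2/k^2$.

For the linearized membrane we have $\mu=1$, and the convergence is linear. On the largest grid of [1], where $h=1/256$, the theorems give the factor $1-1/9.06$. The usual factor $1-1/\sqrt\kappa$ for accelerated proximal gradient is about $1-1/163$. These numbers are evaluations of the bounds; we report no experiments.

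## 6 Conclusion

A proximal sweep satisfies the gradient step inequality in the metric of its linear symmetrization. The gains from sweeping and from momentum therefore multiply for every separable convex term. They also multiply for multilevel cycles that admit a splitting. For scalar coupling, the basis constant $\chi(A)$ determines both the best sweep and the dimension-free complexity of deterministic fixed-order methods.

**Future works.**

- Our upper and lower exponential rates differ by a factor of up to four.
- It would be useful to know which sparse matrices have sparse sweep matrices with $K(M)=O(\chi^2)$.
- We allow the adaptive coarse correction of MGProx as a descent step, but we do not prove that it lowers $K$.

## 7 Appendix: the proof of Theorem 3.2

If $A$ is diagonal, then $\chi=\kappa^*=1$ and the bounds are trivial. So assume that $A$ is not diagonal.

### 7.1 Two pairs of vectors

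Let $0<\gamma<1$. A *$\gamma$-pair* consists of $a,c\in(\mathbb R^r)^n$ with $\|a\|_A=\|c\|_A=1$ such that, for every $i$,

$$
\langle a_i,c_i\rangle=0,\qquad\langle a_i,(Ac+\gamma Aa)_i\rangle=0,\qquad\langle c_i,(Aa+\gamma Ac)_i\rangle=0. \tag{7.1}
$$

For part (a) we use the vectors in (3.1). They form a $\gamma$-pair with $r=1$ and $\gamma^2=1-\chi^{-2}$. For part (b) we use the following pair.

**Lemma 7.1.** *There is a $\gamma$-pair with $r=2n$ and $\gamma=(\kappa^*-1)/(\kappa^*+1)$.*

*Proof.* Consider the semidefinite program

$$
\max\{\tau:\ \tau A\preceq D\preceq A,\ D\text{ diagonal}\}.
$$

It is strictly feasible and attains the value $1/\kappa^*$. At an optimal $D$ there are therefore multipliers $X,Y\succeq0$ with

$$
\langle A,X\rangle=1,\qquad\operatorname{diag}X=\operatorname{diag}Y,\qquad AX=\kappa^*DX,\qquad AY=DY .
$$

Write $X$ and $Y$ as Gram matrices of vectors $x_i$ and $y_i$ in $\mathbb R^n$. Then $|x_i|=|y_i|$, $(Ax)_i=\kappa^*D_{ii}x_i$ and $(Ay)_i=D_{ii}y_i$.

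Put $a_i=(y_i,x_i)$ and $c_i=(y_i,-x_i)$. These vectors are orthogonal, and

$$
\begin{aligned}
\langle a_i,(Aa)_i\rangle&=\langle c_i,(Ac)_i\rangle=(1+\kappa^*)D_{ii}|x_i|^2,\\
\langle a_i,(Ac)_i\rangle&=\langle c_i,(Aa)_i\rangle=(1-\kappa^*)D_{ii}|x_i|^2 .
\end{aligned}
$$

This proves (7.1) and $\|a\|_A=\|c\|_A>0$. It remains to normalize. ∎

### 7.2 The hard problem

Fix a $\gamma$-pair and an integer $t\ge1$. Let $U_1,\dots,U_{2t}:\mathbb R^r\to\mathbb R^m$ be linear isometries with mutually orthogonal ranges. Put $V_1=U_1$ and $V_l=(U_{l-1}+U_l)/\sqrt2$ for $l\ge2$.

Then $V_l^\top V_{l'}=\omega_{ll'}I$, where $\omega$ is symmetric and tridiagonal, with

$$
\omega_{ll}=1,\qquad\omega_{12}=1/\sqrt2,\qquad\omega_{l,l+1}=1/2\quad(l\ge2).
$$

Let $a^l=a$ for odd $l$ and $a^l=c$ for even $l$. Define

$$
p_i^l=V_la_i^l,\qquad E_i^q=\operatorname{span}\{p_i^1,\dots,p_i^q\}.
$$

For fixed $i$, the vectors $p_i^l$ are pairwise orthogonal by (7.1).

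Let $g_i$ be the indicator of $E_i^{2t}$. Let $b_i$ be the orthogonal projection of $U_1(Aa)_i$ onto $E_i^1$, and put $f(x)=\frac12\|x\|_A^2-\langle b,x\rangle$. Of the isometries, only $U_1$ enters $f$. Define $\zeta>0$ by $\cosh\zeta=1/\gamma$.

**Lemma 7.2.** *For $1\le q\le2t$, the minimum of $f$ on $\prod_iE_i^q$ is $-\tanh(q\zeta)/(2\tanh\zeta)$.*

*Proof.* Try $x=\sum_{l\le q}\xi_lp^l$. By (7.1), for $l\le q$,

$$
\langle p_i^l,(Ax-b)_i\rangle=\langle a_i^l,(Aa^l)_i\rangle\Big(\xi_l-\gamma\sum_{\substack{l'\le q\\|l'-l|=1}}\omega_{ll'}\xi_{l'}-\mathbf 1_{\{l=1\}}\Big).
$$

So $x$ is the minimizer if the last factor vanishes for every $l\le q$. Put $\eta_1=\sqrt2\,\xi_1$, $\eta_l=\xi_l$ for $2\le l\le q$, and $\eta_{q+1}=0$. The conditions become

$$
\eta_1-\gamma\eta_2=\sqrt2,\qquad\eta_l=\tfrac\gamma2(\eta_{l-1}+\eta_{l+1})\quad(2\le l\le q).
$$

They are solved by

$$
\eta_l=\frac{\sqrt2\,\sinh((q+1-l)\zeta)}{\cosh(q\zeta)\tanh\zeta}.
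$$

The minimum is $-\frac12\langle b,x\rangle=-\frac12\xi_1$, which is the stated value. ∎

### 7.3 The resisting oracle

Take $t=2k+1$ in part (a) and $t=k+1$ in part (b). Fix $U_1$, and hence $f$, in advance. The other isometries are chosen while the algorithm runs.

A *batch* is a single call in part (a), and a whole round in part (b). Every call asks for the projection of a query point onto some $E_i^{2t}$.

**Answering a batch.** Suppose that $U_1,\dots,U_q$ are fixed when a batch arrives. If the batch contains an index $i$ with $a_i^{q+1}\ne0$, we fix $U_{q+1}$. Whenever we fix an isometry, we choose its range orthogonal to the earlier ranges and to all query points so far, including the current ones.

The current query points are then orthogonal to $p_i^l$ for all $l\ge q+2$, whatever later choices are made. For each queried $i$, the vector $p_i^{q+1}$ is either zero or already fixed. Since the $p_i^l$ are pairwise orthogonal, the answers are determined.

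**Counting the isometries.** A parallel round fixes at most one isometry.

In part (a), recall that $a$ and $c$ are supported on opposite sides of the index $j$. A call with $i\le j$ can fix only an isometry of odd index, and a call with $i>j$ only one of even index. Each ordered sweep consists of one run of calls of each kind, so it fixes at most two isometries.

In both cases, at most $t$ isometries are fixed when the algorithm stops. We choose the ranges of the remaining ones orthogonal also to $\hat x_1,\dots,\hat x_n$. There is enough room for all these choices, because $2tr+n(k+1)\le5n(k+1)\le m$.

**The error.** If $\hat x$ is infeasible, then $F(\hat x)=+\infty$ and we are done. Otherwise $\hat x_i=\sum_l\beta_{il}p_i^l$ for some coefficients $\beta_{il}$.

For $l>t$ we have $U_l^\top\hat x_i=0$. Since $a_i\perp c_i$, this forces $\beta_{il}a_i^l=0$. So $\hat x_i\in E_i^t$. As $F(0)=0$, Lemma 7.2 gives

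$$
\frac{F(\hat x)-F^*}{F(0)-F^*}\ge1-\frac{\tanh(t\zeta)}{\tanh(2t\zeta)}=\frac1{2\cosh^2(t\zeta)}\ge\frac12e^{-2t\zeta}.
$$

Finally,

$$
e^{-2\zeta}=\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}.
$$

This equals $\frac{\chi-1}{\chi+1}$ in part (a), and $\big(\frac{\sqrt{\kappa^*}-1}{\sqrt{\kappa^*}+1}\big)^2$ in part (b). ∎

## References

1. A. Ang, H. De Sterck, S. Vavasis, *MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization*, SIAM J. Optim. 34 (2024); arXiv:2302.04077.
2. W. Arveson, *Interpolation problems in nest algebras*, J. Funct. Anal. 20 (1975).
3. O. Axelsson, *A generalized SSOR method*, BIT 12 (1972).
4. A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. 2 (2009).
5. B. Bollobás, I. Leader, *Edge-isoperimetric inequalities in the grid*, Combinatorica 11 (1991).
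6. J. H. Bramble, J. Xu, *Some estimates for a weighted $L^2$ projection*, Math. Comp. 56 (1991).
7. M. N. Bùi, P. L. Combettes, *Warped proximal iterations for monotone inclusions*, J. Math. Anal. Appl. 491 (2020).
8. A. Chambolle, T. Pock, *A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions*, SMAI J. Comput. Math. 1 (2015).
9. L. Chen, R. Peng, D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629.
10. C. W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM J. Control 9 (1971).
11. H. Dym, I. Gohberg, *Extensions of band matrices with band inverses*, Linear Algebra Appl. 36 (1981).
12. P. Giselsson, S. Boyd, *Metric selection in fast dual forward–backward splitting*, Automatica 62 (2015).
13. M. Griebel, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput. 15 (1994).
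14. B. He, M. Tao, X. Yuan, *Alternating direction method with Gaussian back substitution for separable convex programming*, SIAM J. Optim. 22 (2012).
15. P. Latafat, P. Patrinos, *Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators*, Comput. Optim. Appl. 68 (2017).
16. X. Li, D. Sun, K.-C. Toh, *A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications*, Math. Program. 175 (2019).
17. C. Y. Lin, C. Song, J. Diakonikolas, *Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization*, ICML 2023.
18. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
19. J. Park, *Additive Schwarz methods for convex optimization as gradient methods*, SIAM J. Numer. Anal. 58 (2020).
20. J. Park, *Accelerated additive Schwarz methods for convex optimization with adaptive restart*, J. Sci. Comput. 89 (2021).
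21. X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math. 93 (2003).
22. B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS 2016.
23. J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev. 34 (1992).
24. J. Xu, L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc. 15 (2002).
25. *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, preprint, arXiv:2612.49630.
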